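\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\restate}[1]{\medskip\noindent\textbf{#1}\ }

\begin{document}

\title{Sparsity of Projections onto a Simplex by Counting Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The projection of a long random vector onto a simplex has few nonzero entries. Dai and Chen make this precise in two theorems, which underlie their distributed projection method: a square-root bound for uniform inputs, and a limit theorem for inputs with an arbitrary density. We derive both from one inequality with a proof of a few lines. The idea is to count pairs of nonzero entries and to condition on everything except the smaller member of the pair. No order statistics or limit laws are needed. The argument slightly improves the first bound, and it avoids an incorrect identity in the original proof. It also leads to a short proof that Michelot's method runs in linear time on average.
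\end{abstract}

\section{Introduction}
Let $d\in\mathbb{R}^n$ and $b>0$. We study the point
\begin{equation}\label{eq:proj}
v^*:=\operatorname{argmin}_{v\in\Delta_b}\|v-d\|_2,
\qquad
\Delta_b:=\Big\{v\in\mathbb{R}^n \ \Big|\ \sum_{i=1}^n v_i=b,\ v\ge 0\Big\},
\end{equation}
and in particular the number $N$ of its nonzero entries when $d$ is random.

\subsection{Applications}
Problem~\eqref{eq:proj} is the main step in projecting onto an $\ell_1$ ball \citep{duchi}, and for $b=1$ it defines the sparsemax map of machine learning \citep{martins}. Serial algorithms include those of \citet{held}, \citet{michelot}, \citet{kiwiel} and \citet{condat}; see \citet{liu} for a recent worst-case study.

The size of $N$ matters for parallel computation. \citet{dai} split $d$ into blocks, project each block on its own processor, discard the entries sent to zero, and project what remains. This saves time when projections are sparse, and the two theorems of their paper assert sparsity for i.i.d.\ inputs.

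\subsection{Contributions}
We give one short proof of both theorems of \citet[Theorems 3.1 and 3.2]{dai}, including their extension to $b\in o(n)$ (Corollary 3.3 there). All three follow from Proposition~\ref{prop:pairs}, which for i.i.d.\ $U[l,u]$ inputs reads
\[
E\binom{N}{2}\le\frac{nb}{u-l}.
\]
Apart from the equation that defines the projection, its proof uses only independence and linearity of expectation.

The only earlier proofs that we know are the original ones, described in Section~\ref{sec:earlier}. \citet{chenpittel} bound the support size in a different model, a random quadratic form minimized over the simplex, working largely with order statistics. Our device of comparing one random variable with a threshold determined by the others is classical. It appears in the isolation lemma of \citet{mvv} and, for bounded densities, in \citet{beier}; the sampling lemma of \citet{gartner} rests on a similar deletion. That deleting entries can only lower the threshold of a simplex projection is Proposition 3.4 of \citet{dai}, which we reprove in one line. To our knowledge, the new step is to count pairs. The lengths of the intervals that then arise add up to exactly $b$, so the threshold never has to be estimated.

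Section~\ref{sec:background} fixes notation and reviews the earlier proofs. Section~\ref{sec:sparsity} presents the pair inequality and the two theorems. Section~\ref{sec:extensions} gives extensions that the theorems do not depend on, and Section~\ref{sec:conclusion} closes the paper. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Background and Earlier Proofs}\label{sec:background}

\subsection{Properties of Simplex Projection}
Write $x_+:=\max\{x,0\}$ and
\[
h(t):=\sum_{j=1}^n (d_j-t)_+ .
\]
The function $h$ is continuous. It decreases strictly from $+\infty$ to $0$ on $(-\infty,\max_j d_j]$ and vanishes afterwards. Hence $h(\tau)=b$ has a unique solution $\tau$, called the \emph{pivot} of $d$. The pivot of a nonempty subvector is defined in the same way, with the same $b$.

\begin{proposition}[\citealp{held}; \citealp{dai}]\label{prop:pivot}
(i) $v_i^*=(d_i-\tau)_+$ for all $i$. (ii) The pivot of any nonempty subvector of $d$ is at most $\tau$.
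\end{proposition}

We call $i$ \emph{active} if $d_i>\tau$. Thus $N$ is the number of active indices, written $|\mathcal{I}_\tau|$ by Dai and Chen.

\subsection{Order Statistics and Fixed Thresholds}\label{sec:earlier}
\citet{dai} treat their two theorems by separate methods. For uniform inputs they sort the entries, $d_{\pi_1}\ge\dots\ge d_{\pi_n}$, and apply the formula for $E[d_{\pi_i}]$ at the random index $i=N$. This gives
\[
E[N d_{\pi_N}]=uE[N]-\frac{u-l}{n+1}E[N^2].
\]
However, $N$ depends on the order statistics, and the identity can fail. Take $n=2$, $[l,u]=[0,1]$ and $b=\frac12$. Since $N\in\{1,2\}$, the right side is $\frac23$. The gap $G:=|d_1-d_2|$ has density $2(1-g)$, we have $E[d_{\pi_2}\mid G]=(1-G)/2$, and $N=2$ exactly when $G<\frac12$. So the left side is
\[
E[d_{\pi_1}]+E\big[(d_{\pi_2}-G)\mathbf{1}\{G<\tfrac12\}\big]
=\frac23+\int_0^{1/2}(1-3g)(1-g)\,dg=\frac{19}{24}.
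\]
The stated bound is nevertheless true, as Theorem~\ref{thm:uniform} shows.

For an arbitrary density they fix a quantile $t$, estimate the number of entries above $t$ by the central limit theorem, and show $\tau>t$ with high probability by Chebyshev's inequality. As written, the last step needs the upper tail to have finite variance. Our argument uses no moments of the entries.

\section{Sparsity of Projections}\label{sec:sparsity}

\subsection{Counting Active Pairs}
Let $\sigma_i$ be the pivot of $d$ with entry $i$ deleted. If $d_i<d_j$ are both active, then $d_i$ lies in the interval $(\sigma_i,d_j)$. For fixed $i$, these intervals do not depend on $d_i$, and by the definition of $\sigma_i$ their total length is $b$. So if $d_i$ has density at most $M$, it lies in at most $Mb$ of them on average. Summing over $i$, and allowing for the part of the density above $M$, gives our main inequality.

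\begin{proposition}\label{prop:pairs}
Let $d_1,\dots,d_n$ be independent with densities $f_1,\dots,f_n$. For $M>0$ put $\delta(M):=\max_i\int(f_i-M)_+$. Then
\[
E\binom N2\le Mnb+\delta(M)\,n(n-1).
\]
\end{proposition}

\subsection{Uniform and Arbitrary Densities}
For uniform inputs, the choice $M=1/(u-l)$ removes the second term.

\begin{theorem}\label{thm:uniform}
If $d_1,\dots,d_n$ are i.i.d.\ $U[l,u]$, then
\[
E[N]\le\sqrt{\frac{2bn}{u-l}+\frac14}+\frac12<\sqrt{\frac{2b(n+1)}{u-l}+\frac14}+\frac12 .
\]
\end{theorem}

The last expression is the bound of Dai and Chen. For a general density, we divide by $n^2$ and take $M$ large.

\begin{theorem}\label{thm:general}
Let $d_1,\dots,d_n$ be i.i.d.\ with an arbitrary fixed density $f$. Let $b$ be fixed or, more generally, let $b\in o(n)$. Then for every $\epsilon>0$,
\[
\lim_{n\to\infty}P(N/n\le\epsilon)=1 .
\]
\end{theorem}

\subsection{Summary of Results}
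Table~\ref{tab:summary} compares the statements. Its second row follows from the proof of Theorem~\ref{thm:uniform} with $M$ in place of $1/(u-l)$. It covers, for example, any fixed vector perturbed by independent Gaussian noise.

\begin{table}[ht]
\centering
\small
\caption{Sparsity of the projection, with $\beta:=b/(u-l)$.}\label{tab:summary}
\begin{tabular}{lll}
\toprule
Inputs & \citet{dai} & From Proposition~\ref{prop:pairs}\\
\midrule
i.i.d.\ $U[l,u]$ & $E[N]<\sqrt{2\beta(n+1)+\frac14}+\frac12$ & $E[N]\le\sqrt{2\beta n+\frac14}+\frac12$\\[4pt]
indep., $f_i\le M$ & not treated & $E[N]\le\sqrt{2Mbn+\frac14}+\frac12$\\[4pt]
i.i.d.\ $f$, $b\in o(n)$ & $N/n\to0$ in probability & same, with the bound \eqref{eq:tail}\\
\bottomrule
\end{tabular}
\end{table}

\section{Extensions}\label{sec:extensions}

\subsection{Sharpness and Almost Sure Convergence}
For uniform inputs the pairs can be counted exactly.

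\begin{proposition}\label{prop:exact}
If $d_1,\dots,d_n$ are i.i.d.\ $U[l,u]$, then
\[
E\binom N2=\frac{n}{u-l}\,E\Big[\min\Big\{b,\ \sum_{j=1}^{n-1}(d_j-l)\Big\}\Big].
\]
\end{proposition}

For fixed $b$ the last expectation tends to $b$, so the coefficient of $Mnb$ in Proposition~\ref{prop:pairs} cannot be lowered.

Theorem~\ref{thm:general} also has an almost sure form. For this we keep the fixed quantile of Dai and Chen and replace their estimates by the strong law of large numbers.

\begin{proposition}\label{prop:as}
Let $d_1,d_2,\dots$ be i.i.d.\ with a density, let $d=(d_1,\dots,d_n)$, and let $b\in o(n)$. Then $N/n\to0$ almost surely.
\end{proposition}

\subsection{Distributed Projection}
Split the indices into $k$ nonempty blocks, chosen in advance, and project each block with scaling factor $b$. Let $S$ be the set of indices that are active within their own block.

\begin{corollary}\label{cor:distributed}
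The subvector $(d_i)_{i\in S}$ has pivot $\tau$. If $d_1,\dots,d_n$ are i.i.d.\ $U[l,u]$, then $E|S|\le k+\sqrt{2bkn/(u-l)}$.
\end{corollary}

A vector of length $m$ can be projected in $O(m)$ operations in the worst case by using median pivots \citep{kiwiel}. With balanced blocks and fixed $b,l,u$, we therefore recover the average parallel runtime $O(n/k+\sqrt{kn})$ that \citet[Proposition 3.5]{dai} give for this pivot rule.

\subsection{Michelot's Method}
The method of \citet{michelot} starts from $A_0:=\{1,\dots,n\}$ and computes
\begin{equation}\label{eq:michelot}
p_{s+1}:=\frac{\sum_{i\in A_s}d_i-b}{|A_s|},\qquad A_{s+1}:=\{i\in A_s \mid d_i>p_{s+1}\}.
\end{equation}
It stops at the first $T$ with $A_{T+1}=A_T$, and its runtime is proportional to $W:=\sum_{s=0}^T|A_s|$. The longest argument in \citet{dai} is devoted to showing that this is $O(n)$ on average (Proposition 2.3 there).

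The iteration is Newton's method for $h(t)=b$ (see \citealp{cominetti}). Combining the pair inequality with the value-times-slope potential of \citet{radzik} gives a short proof and an explicit constant.

\begin{proposition}\label{prop:michelot}
If $d_1,\dots,d_n$ are i.i.d.\ $U[l,u]$, then $E[W]\le12\big(1+\frac{b}{u-l}\big)n$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}
Both sparsity theorems of Dai and Chen follow from reading the pivot equation as a statement about the total length of $n-1$ intervals. The resulting inequality is asymptotically exact for uniform inputs and does not require identical distributions. Since it controls the second moment of $N$, it also handles the final iterations of Michelot's method. We have not revisited the other runtime propositions of Dai and Chen, such as those for Condat's method.

\appendix
\section{Mathematical Proofs}\label{app:proofs}

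\subsection{The Sparsity Theorems}

\restate{Proposition~\ref{prop:pivot}}
(i) $v_i^*=(d_i-\tau)_+$ for all $i$. (ii) The pivot of any nonempty subvector of $d$ is at most $\tau$.
\begin{proof}
(i) Put $v_i:=(d_i-\tau)_+$, so $v\in\Delta_b$. We have $d_i-v_i\le\tau$, with equality when $v_i>0$. Hence $\langle d-v,w-v\rangle\le\tau b-\tau b=0$ for all $w\in\Delta_b$, and so $\|d-w\|_2^2\ge\|d-v\|_2^2+\|w-v\|_2^2$.

(ii) If $\sigma$ is the pivot of a subvector, then $h(\sigma)\ge b$, so $\sigma\le\tau$.
\end{proof}

\restate{Proposition~\ref{prop:pairs}}
For independent entries with densities $f_i$ and any $M>0$, we have $E\binom N2\le Mnb+\delta(M)\,n(n-1)$.
\begin{proof}
The case $n=1$ is trivial. For $n\ge2$, define $\sigma_i$ by
\begin{equation}\label{eq:sigma}
\sum_{j\ne i}(d_j-\sigma_i)_+=b .
\end{equation}
Almost surely the entries are distinct, so every active pair can be labeled with $\tau<d_i<d_j$. Since $\sigma_i\le\tau$,
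\begin{equation}\label{eq:count}
E\binom N2\le\sum_{i=1}^n\sum_{j\ne i}P(\sigma_i<d_i<d_j).
\end{equation}
Condition on all entries except $d_i$. Then $\sigma_i$ and $d_j$ are fixed, while $d_i$ still has density $f_i\le M+(f_i-M)_+$. Therefore
\[
P(\sigma_i<d_i<d_j)\le M\,E[(d_j-\sigma_i)_+]+\delta(M).
\]
By \eqref{eq:sigma}, each inner sum in \eqref{eq:count} is at most $Mb+(n-1)\delta(M)$.
\end{proof}

\restate{Theorem~\ref{thm:uniform}}
For i.i.d.\ $U[l,u]$ entries, $E[N]\le\sqrt{\frac{2bn}{u-l}+\frac14}+\frac12$.
\begin{proof}
Take $M=1/(u-l)$ in Proposition~\ref{prop:pairs}, so that $\delta(M)=0$. Then
\[
\big(E[N]-\tfrac12\big)^2\le E\big[(N-\tfrac12)^2\big]=2E\binom N2+\frac14\le\frac{2bn}{u-l}+\frac14 .\qedhere
\]
\end{proof}

\restate{Theorem~\ref{thm:general}}
For i.i.d.\ entries with density $f$, $b\in o(n)$ and $\epsilon>0$, we have $P(N/n\le\epsilon)\to1$.
\begin{proof}
Since $N^2\le2\binom N2+n$, Markov's inequality and Proposition~\ref{prop:pairs} give
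\begin{equation}\label{eq:tail}
P(N/n>\epsilon)\le\frac{1}{\epsilon^2}\Big(\frac{2Mb+1}{n}+2\int(f-M)_+\Big).
\end{equation}
Let $n\to\infty$ and then $M\to\infty$. The integral tends to $0$ by dominated convergence.
\end{proof}

\subsection{The Extensions}

\restate{Proposition~\ref{prop:exact}}
For i.i.d.\ $U[l,u]$ entries, $E\binom N2=\frac{n}{u-l}E[\min\{b,\sum_{j<n}(d_j-l)\}]$.
\begin{proof}
Both sides vanish for $n=1$, so let $n\ge2$. If $d_i\le\tau$, then $\tau$ solves \eqref{eq:sigma}, so $\sigma_i=\tau\ge d_i$. Thus $\sigma_i<d_i<d_j$ forces both $i$ and $j$ to be active, and \eqref{eq:count} is an equality. Conditionally on the entries other than $d_i$, its inner sum is
\[
\frac1{u-l}\sum_{j\ne i}\big(d_j-\max\{\sigma_i,l\}\big)_+=\frac1{u-l}\min\Big\{b,\ \sum_{j\ne i}(d_j-l)\Big\},
\]
because $t\mapsto\sum_{j\ne i}(d_j-t)_+$ is nonincreasing. Take expectations and sum over $i$.
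\end{proof}

\restate{Proposition~\ref{prop:as}}
For an i.i.d.\ sequence with a density and $b\in o(n)$, $N/n\to0$ almost surely.
\begin{proof}
Fix a rational $\epsilon\in(0,1)$ and choose $t$ with $P(d_1>t)=\epsilon$. By the strong law for nonnegative variables, almost surely
\[
\frac{h(t)}{n}\to E[(d_1-t)_+]\in(0,\infty],\qquad \frac{|\{i\le n \mid d_i>t\}|}{n}\to\epsilon .
\]
The first limit gives $h(t)>b$, and hence $\tau>t$, for all large $n$. The second then gives $\limsup N/n\le\epsilon$. Let $\epsilon\to0$.
\end{proof}

\restate{Corollary~\ref{cor:distributed}}
The subvector $(d_i)_{i\in S}$ has pivot $\tau$. For i.i.d.\ $U[l,u]$ entries, $E|S|\le k+\sqrt{2bkn/(u-l)}$.
\begin{proof}
By Proposition~\ref{prop:pivot}(ii), $S$ contains every active index, so $\sum_{i\in S}(d_i-\tau)_+=b$. By Theorem~\ref{thm:uniform}, a block of size $m$ contributes at most $1+\sqrt{2bm/(u-l)}$ to $E|S|$. Sum over the blocks and apply the Cauchy--Schwarz inequality.
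\end{proof}

\restate{Proposition~\ref{prop:michelot}}
For i.i.d.\ $U[l,u]$ entries, $E[W]\le12\big(1+\frac b{u-l}\big)n$.
\begin{proof}
Replacing $d_i$ by $(d_i-l)/(u-l)$ and $b$ by $b/(u-l)$ leaves every $A_s$ unchanged, so assume $[l,u]=[0,1]$. Let $N(c)$ be the number of active indices for the scaling factor $c>0$. It is nondecreasing in $c$. Theorem~\ref{thm:uniform}, and Proposition~\ref{prop:pairs} together with $N^2\le1+4\binom N2$, give
\begin{equation}\label{eq:moments}
E[N(c)]\le1+\sqrt{2nc},\qquad E[N(c)^2]\le1+4nc .
\end{equation}

Continue \eqref{eq:michelot} for all $s\ge0$, and put $p_0:=-b/n$, $n_s:=|A_s|$ and $g_s:=h(p_s)-b$. We check by induction that $A_s=\{i \mid d_i>p_s\}$ and $g_s\ge0$. This holds for $s=0$, where $g_0=\sum_i d_i\in[0,n]$. If it holds for $s$, then $n_s\ge1$ and $p_{s+1}=p_s+g_s/n_s\ge p_s$, so $A_{s+1}=\{i \mid d_i>p_{s+1}\}$. On $[p_s,p_{s+1}]$ the function $h$ falls at a rate between $n_{s+1}$ and $n_s$. Hence
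\[
0\le g_{s+1}\le g_s\Big(1-\frac{n_{s+1}}{n_s}\Big),
\]
which completes the induction.

Since $x(1-x)\le\frac14$, the last display gives $n_{s+1}g_{s+1}\le n_sg_s/4$. So $n_sg_s\le m_s^2$ with $m_s:=2^{-s}n$, and one of $n_s,g_s$ is at most $m_s$. Moreover, $h(p_s)=b+g_s$ means that $n_s=N(b+g_s)$. Therefore
\[
n_s\le\max\{m_s,\ N(b+m_s)\}.
\]
Let $L:=\lceil\log_2n\rceil$. Then $m_L\le1$, so $n_L\le N(b+1)$. The positive integers $n_0,\dots,n_T$ are strictly decreasing, so those with $s\ge L$ sum to at most $n_L^2$. Thus
\[
W\le\sum_{s<L}\big(m_s+N(b+m_s)\big)+N(b+1)^2 .
\]
For $s<L$ we have $m_s>1$, so $b+m_s\le(b+1)m_s$. Using \eqref{eq:moments}, $\sqrt2\sum_{s\ge0}2^{-s/2}<5$ and $L+1\le n$, we obtain
\[
E[W]\le2n+L+5n\sqrt{b+1}+1+4n(b+1)\le12(b+1)n .\qedhere
\]
\end{proof}

\end{document}
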